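# A Smoothing and Regularization Method with Nearly Optimal Evaluation Complexity in Fixed Dimension for Second-Order Cone Complementarity Problems under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Yamashita and Fukushima proved quadratic convergence of a smoothing and regularization method for monotone second-order cone complementarity problems with a nonempty bounded solution set and nonsingular limiting Jacobians. We keep their assumption that the mapping $f:\Re^n\to\Re^n$ has a locally Lipschitzian Jacobian, and replace monotonicity and boundedness by the weaker Minty condition. We construct a method whose iterates converge to a solution, and do so quadratically under the same nonsingularity assumption. Without nonsingularity or any error bound, the residual after $N$ evaluations of $f$ or its Jacobian is eventually at most $\exp(-\sigma p^{1/2^{n-1}}N)$ if $f$ is of class $C^p$, $p\ge2$. It is eventually at most $\exp(-\sigma N^{2^n/(2^n-1)})$ if $f$ is analytic or of Gevrey class. Here $\sigma>0$ depends only on $n$, and auxiliary algebraic computations are not counted. For deterministic methods under the Minty condition, both exponents are optimal up to logarithmic factors in every fixed dimension, the second in the worst case over a bounded class of analytic mappings.

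**Key words.** second-order cone, complementarity problem, smoothing method, Minty condition, evaluation complexity

**AMS subject classifications.** 90C33, 65K05, 90C60

## 1 Introduction

The subject of this paper is the *second-order cone complementarity problem* (SOCCP)

$$\text{Find } (x,y)\in\Re^n\times\Re^n \text{ such that } x\in\mathcal K,\ y\in\mathcal K,\ x^Ty=0,\ y=f(x). \tag{1.1}$$

Here $f:\Re^n\to\Re^n$ has a locally Lipschitzian Jacobian, $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with $n=n_1+\cdots+n_m$, and

$$\mathcal K^{l}:=\{(z_1,z_2)\in\Re\times\Re^{l-1}\mid \|z_2\|\le z_1\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(c,\rho)$ for a closed ball, $P_G$ for the projection onto a closed convex set $G$, and $\nabla f$ for the transposed Jacobian. Nonlinear complementarity problems and the optimality conditions of second-order cone programs can both be put in the form (1.1).

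Hayashi, Yamashita and Fukushima [13] solve (1.1) by Newton steps on smoothed and regularized equations. Their main result [13, Theorem 4.4] assumes that $f$ is monotone, that the solution set is nonempty and bounded, and that all accumulation points of the Newton matrices are nonsingular. It states that eventually one Newton step is taken per iteration and that convergence is quadratic. Tang et al. [21] obtain a similar result with one linear system in every iteration, and Hayashi [12] extends global convergence to Cartesian $P_0$ mappings.

For related problems, nonsingularity has been replaced by second-order conditions and constraint qualifications [3], by error bounds together with further regularity [5, 14], by Hölderian error bounds of exponent greater than $1/2$ [15], and by polynomial growth [10]. Conditions of this kind can fail for very smooth monotone problems. For $a\in\operatorname{int}\mathcal K$, the mapping

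$$f(x)=\exp(-1/\|x-a\|^2)\,(x-a),\qquad f(a)=0, \tag{1.2}$$

is monotone and of Gevrey class, but admits no Hölderian error bound at the solution $a$.

Two kinds of residual estimates are known without such conditions. High-order methods for monotone problems have dimension-free polynomial rates [2, 23]. In fixed dimension, cutting-plane methods have linear rates [17, 18]. Anagnostides, Farina, Sandholm and Zhang [1] extended the linear rate to problems satisfying the *Minty condition*:

$$\text{there is } x^\circ\in\mathcal K \text{ such that } f(z)^T(z-x^\circ)\ge0 \text{ for all } z\in\mathcal K. \tag{1.3}$$

See also [20]. We call such an $x^\circ$ a *Minty point*. If $f$ is monotone or pseudomonotone, the $x$-part of any solution is a Minty point.

In this paper we determine, up to logarithmic factors, how far smoothness improves this linear rate. Put

$$\alpha:=\frac1{2^{n-1}},\qquad \omega:=\frac{2^n}{2^n-1}.$$

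We retain the Newton step of [13] and replace its damped inner iteration by a localization procedure. Under (1.3), the resulting algorithm has the following properties (Theorem 4.1), where $N$ counts evaluations of $f$ and $\nabla f$, and $\sigma>0$ depends only on $n$.

- The whole sequence converges to a solution.
- For $f\in C^p$, $p\ge 2$, the residual is eventually at most $\exp(-\sigma p^\alpha N)$.
- For analytic or Gevrey $f$, such as (1.2), it is eventually at most $\exp(-\sigma N^\omega)$.
- Under the nonsingularity assumption of [13], eventually only single Newton steps are taken, and convergence is quadratic.

The algorithm uses no knowledge of the smoothness of $f$. We also prove that, under (1.3), no deterministic method improves on $p^\alpha$ by more than a factor $O(\log p)$ (Theorem 5.1). In the worst case over a bounded analytic class, none improves on $N^\omega$ by more than a factor $O(\log N)$ (Theorem 5.2). The mappings in these lower bounds need not be monotone. The two rates concern the residual and count evaluations only; the localization procedure also solves algebraic subproblems that may be very expensive.

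Section 2 collects facts on smoothing functions and the residual. Section 3 develops the localization procedure, and Section 4 gives the algorithm and the main theorem. Section 5 proves the lower bounds. Section 6 contains closing comments.

## 2 Preliminaries

### 2.1 Spectral factorization and smoothing functions

A vector $z=(z_1,z_2)\in\Re\times\Re^{l-1}$, $l\ge2$, factors as $z=\lambda_1u^1+\lambda_2u^2$, where

$$\lambda_i=z_1+(-1)^i\|z_2\|,\qquad u^i=\tfrac12\big(1,(-1)^iz_2/\|z_2\|\big).$$

Any unit vector replaces $z_2/\|z_2\|$ when $z_2=0$. As in [9, 13], fix a continuously differentiable convex function $\hat g$ with $0<\hat g'<1$, $\lim_{t\to-\infty}\hat g(t)=0$ and $\lim_{t\to\infty}(\hat g(t)-t)=0$. Put $\gamma_\mu(\lambda):=\mu\hat g(\lambda/\mu)$ for $\mu>0$, $\gamma_0(\lambda):=\max\{0,\lambda\}$, and

$$P_\mu(z):=\gamma_\mu(\lambda_1)u^1+\gamma_\mu(\lambda_2)u^2.$$

For $l=1$ put $P_\mu:=\gamma_\mu$, and on $\Re^n$ define $P_\mu$ blockwise.

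We use the following facts from [9]; see also [13, (2.4) and (3.14)]. We have $P_0=P_{\mathcal K}$. For $\mu>0$, the mapping $P_\mu$ is continuously differentiable, and each block of $\nabla P_\mu(z)$ is symmetric with eigenvalues in $[\gamma_\mu'(\lambda_1),\gamma_\mu'(\lambda_2)]\subset(0,1)$.

With $\nu:=\hat g(0)$ we have

$$0\le\gamma_\mu(\lambda)-\gamma_0(\lambda)\le\nu\mu,\qquad 0\le\gamma_\mu(\lambda)-\lambda\gamma_\mu'(\lambda)\le\nu\mu. \tag{2.1}$$

Indeed, $\hat g-\gamma_0$ increases on $(-\infty,0]$, decreases on $[0,\infty)$ and vanishes at infinity, which gives the first pair. The second pair follows from $\lambda\gamma'_\mu(\lambda)\le\gamma_0(\lambda)$ and convexity. In particular, $\|P_\mu(z)-P_{\mathcal K}(z)\|\le\sqrt m\,\nu\mu$.

The next estimate is a form of strong semismoothness; compare [6] for the square-root smoothing function.

**Lemma 2.1** *Fix $\bar z\in\Re^n$. Uniformly for $z$ near $\bar z$ and $\mu\in(0,1]$,*

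$$P_\mu(z)-P_{\mathcal K}(\bar z)-\nabla P_\mu(z)(z-\bar z)=O(\|z-\bar z\|^2+\mu). \tag{2.2}$$

**Proof.** For $\lambda\ne0$, (2.1) gives $|\gamma_\mu'(\lambda)-\gamma_0'(\lambda)|\le\nu\mu/|\lambda|$. For $\lambda$ near a fixed $\bar\lambda$ we therefore have

$$\gamma_\mu(\lambda)-\gamma_0(\bar\lambda)-\gamma_\mu'(\lambda)(\lambda-\bar\lambda)=O(\mu). \tag{2.3}$$

For $\bar\lambda=0$ this is (2.1), and for $\bar\lambda\neq0$ it holds because $\gamma_0$ is linear near $\bar\lambda$. This settles one-dimensional blocks. Consider a block of higher dimension.

If $\bar z=0$, differentiation along the ray through $z$ gives $\nabla P_\mu(z)z=\sum_i\lambda_i\gamma_\mu'(\lambda_i)u^i$, and (2.1) applies.

If $\bar z_2=0$ and $\bar z_1\ne0$, then $P_0$ is the identity or zero near $\bar z$. There $P_\mu-P_0$ and $\nabla P_\mu-\nabla P_0$ are $O(\mu)$, which gives (2.2).

If $\bar z_2\ne0$, then $\lambda_i$ and $u^i$ are smooth near $\bar z$. Denote their values at $\bar z$ by $\bar\lambda_i$ and $\bar u^i$. By the product rule, the left side of (2.2) equals, up to $O(\|z-\bar z\|^2)$,

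$$\sum_i\Big\{\big[\gamma_\mu(\lambda_i)-\gamma_0(\bar\lambda_i)-\gamma'_\mu(\lambda_i)(\lambda_i-\bar\lambda_i)\big]\bar u^i-\gamma_\mu'(\lambda_i)(\lambda_i-\bar\lambda_i)(u^i-\bar u^i)\Big\}.$$

Now use (2.3). ∎

### 2.2 Natural residual

For $w=(x,y)$ define

$$H_{\mu,\varepsilon}(w):=\begin{pmatrix}x-P_\mu(x-y)\\ f(x)+\varepsilon x-y\end{pmatrix},\qquad r(w):=\|H_{0,0}(w)\|.$$

The function $r$ is the natural residual used in [13]. It is locally Lipschitzian and vanishes exactly at the solutions of (1.1).

**Lemma 2.2** (a) *Let $x\in\mathcal K$ and $\varphi:=x-P_{\mathcal K}(x-f(x))$. Then $r(x,f(x))=\|\varphi\|$ and $f(x)^T\varphi\ge\|\varphi\|^2$.*

(b) *Let $\mathbb B(x^\circ,1)\subset\mathcal K$, $x\ne x^\circ$ and $\beta\in(0,1]$. If $f(x)^T(x-x^\circ)\ge\beta\|x-x^\circ\|$, then $r(x,y)\ge\beta/2$ for all $y$.*

**Proof.** (a) The equality is the definition of $r$. The variational inequality of the projection, tested at $x$, reads $(\varphi-f(x))^T\varphi\le0$.

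(b) Write $H_{0,0}(x,y)=(\xi,\zeta)$ and suppose $r(x,y)<\beta/2$. Since $\mathcal K$ is self-dual, the vector $y':=y-\xi=P_{\mathcal K}(x-y)-(x-y)$ lies in $\mathcal K$ and is orthogonal to $x-\xi=P_{\mathcal K}(x-y)$. As $x^\circ-\xi\in\mathcal K$, we get

$$(y')^T(x-x^\circ)=-(y')^T(x^\circ-\xi)\le0.$$

Since $f(x)=y'+\xi+\zeta$, it follows that $f(x)^T(x-x^\circ)\le2r(x,y)\|x-x^\circ\|$, a contradiction. ∎

### 2.3 Smoothness and interpolation

For an integer $p\ge2$, we write $f\in C^{p-1,1}$ if $f$ has a locally Lipschitzian derivative of order $p-1$. Thus $C^p\subset C^{p-1,1}$, and our standing assumption is $f\in C^{1,1}$.

For a ball $\Omega$, let $M_p(\Omega)$ be the least $M\ge1$ such that, along every unit-speed segment in $\Omega$, the derivatives of $f$ of orders $0,\dots,p-1$ are $M$-Lipschitzian. We will consider the condition

$$f\in C^\infty\quad\text{and}\quad \log M_p(\Omega)=o(p^2)\ \text{ as } p\to\infty,\ \text{ for every ball }\Omega. \tag{2.4}$$

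Analytic and Gevrey mappings satisfy (2.4), since for them $\log M_p(\Omega)=O(p\log p)$.

**Lemma 2.3** *Let $f\in C^{p-1,1}$, and let $X\subset\Omega$ be a rectangular box of any orientation with half-widths $h_1,\dots,h_n$. Let $q$ be the tensor-product polynomial interpolant of $f$ with $l_i\in\{2,\dots,p\}$ equally spaced nodes, endpoints included, along the $i$th side. Then*

$$\max_X\|f-q\|\le6^{np}M_p(\Omega)\sum_{i=1}^n h_i^{l_i}.$$

**Proof.** Let $I_i$ denote interpolation in the $i$th direction, and put $d=l_i-1$. Lagrange's formula bounds its norm on continuous functions by

$$\sum_{s=0}^d\frac{d^d}{s!(d-s)!}=\frac{(2d)^d}{d!}\le6^d.$$

Comparing $f$ with its Taylor polynomial of degree $d$ in that direction gives $\max_X\|f-I_if\|\le6^{l_i}M_p(\Omega)h_i^{l_i}$. The result follows from $f-q=\sum_iI_1\cdots I_{i-1}(f-I_if)$. ∎

## 3 Localization method

### 3.1 Localization procedure

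The ellipsoid method makes a localization set thin in some direction, but not necessarily in all directions. Once a direction is thin, we freeze it and describe $f$ along it by interpolation. The interpolant yields cuts parallel to all frozen directions, so a further direction must become thin. Later cuts cost more evaluations, and we compensate by freezing later directions at larger widths.

Setting aside thin directions is an established device; see [11, Chapter 6] and [16]. The displaced point in the proof of Proposition 3.2, and the alternative between an approximate solution and a certificate excluding Minty points, follow ideas of [1].

The input consists of $c\in\mathcal K$, a tolerance $\eta\in(0,1/2]$ and an integer $D\ge1$ with

$$D^{2^n}\le L:=\log_2(1/\eta). \tag{3.1}$$

Define

$$p_0:=2,\qquad p_j:=2D^{2^{j-1}}\ \ (1\le j\le n),\qquad \delta_j:=\eta^{6/p_j}\ \ (0\le j\le n).$$

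Then $p_n\le2\sqrt L$ and $\eta^3=\delta_0\le\delta_1\le\cdots\le\delta_n\le1/8$.

In stage $j$ the procedure holds orthonormal vectors $b_1,\dots,b_j$ and numbers $s_1,\dots,s_j$. For $j=n$, everything involving $V$, $E$ or $v$ is omitted.

**Procedure 3.1**

**(Step 0)** Set $j:=0$, $\rho:=1$ and $\hat x:=c$.

**(Step 1)** Let $Z:=\{x\mid |b_i^Tx-s_i|\le\delta_i,\ i\le j\}$. Let the columns of $V\in\Re^{n\times(n-j)}$ complete $b_1,\dots,b_j$ to an orthonormal basis. Let $E\subset\Re^{n-j}$ be the unit ball centered at $V^Tc$.

**(Step 2)** Let $v$ be the center of $E$, and put

$$\Sigma:=\{x\in Z\mid V^Tx=v\},\qquad X:=\{z\mid |b_i^Tz-s_i|\le2\delta_i\ (i\le j),\ \|V^Tz-v\|_\infty\le\delta_0\}.$$

Compute the interpolant $q$ of $f$ on $X$, with $p_i$ nodes along $b_i$ and two nodes along each column of $V$. Let $\mathcal C$ be the set of $x\in\mathcal K\cap Z\cap\mathbb B(c,\rho)$ satisfying the *model inequalities*

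$$q(z)^T(x-z)\le\eta^5\qquad\text{for all } z\in\mathcal K\cap X\cap\mathbb B(c,2). \tag{3.2}$$

**(Step 3)** If $\mathcal C\cap\Sigma=\emptyset$, go to Step 4. Otherwise record as $\hat x$ the point of $\mathcal C\cap\Sigma$ nearest to $c$. If $\hat x=c$, return $\hat x$ and $\mathcal T:=\emptyset$. If not, set $\rho:=\|\hat x-c\|/2$ and $\mathcal C:=\mathcal C\cap\mathbb B(c,\rho)$.

**(Step 4)** If $j=n$, go to Step 6. Otherwise choose $g\ne0$ with $g^T(V^Tx-v)\le0$ for all $x\in\mathcal C$. Replace $E$ by the ellipsoid of least volume containing $\{u\in E\mid g^T(u-v)\le0\}$.

**(Step 5)** If all semi-axes of $E$ exceed $\delta_{j+1}$, go to Step 2. Otherwise let $u$ be a unit vector along a shortest axis, and let $v$ be the center of $E$. Set $b_{j+1}:=Vu$, $s_{j+1}:=u^Tv$ and $j:=j+1$, and go to Step 1.

**(Step 6)** Among all model inequalities generated so far, select at most $n+1$ that have no common solution in $\mathcal K\cap\mathbb B(c,\rho)$. Return $\hat x$ and the set $\mathcal T\subset\mathcal K$ of the corresponding points $z$.

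Only Step 2 evaluates $f$. Every other choice is the selection of a point from a semialgebraic set described by known data, and can be made by the finite methods of real algebraic geometry [4].

### 3.2 Cost and accuracy

**Proposition 3.1** *For any $f$, Procedure 3.1 is well defined and terminates after at most $14n^32^nL/D$ evaluations of $f$.*

**Proof.** The set $\mathcal C$ is compact and convex. On entering Step 4 we have $\mathcal C\cap\Sigma=\emptyset$. Since $\mathcal C\subset Z$, for $j<n$ this means $v\notin V^T\mathcal C$, so $g$ exists.

A central cut in dimension at most $n$ multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}\le2^{-1/(4n)}$ [11, Chapter 3]. Stage $j<n$ continues only while the volume exceeds $\delta_{j+1}^n$ times its initial value. Hence it executes Step 2 at most

$$1+4n^2\log_2(1/\delta_{j+1})=1+12n^2LD^{-2^j}\le13n^2LD^{-2^j}$$

times. Each execution uses $2^{n-j}p_1\cdots p_j=2^nD^{2^j-1}$ evaluations, so the stage costs at most $13n^22^nL/D$. Stage $n$ executes Step 2 once, at a cost of $2^nD^{2^n-1}\le2^nL/D$ by (3.1). Summing gives the bound.

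It remains to justify Step 6. Suppose that some $x\in\mathcal K\cap\mathbb B(c,\rho)$, with the final $\rho$, satisfies all model inequalities. Note that $\rho$ never increases. We claim that $x\in Z$ and $V^Tx\in E$ throughout.

In stage $0$ we have $Z=\Re^n$. At the start of any stage, $V^Tx\in E$ because $\|x-c\|\le1$. While $x\in Z$ we have $x\in\mathcal C$, so Step 4 preserves $V^Tx\in E$. At the end of stage $j$ this gives $|b_{j+1}^Tx-s_{j+1}|\le\delta_{j+1}$, so $x$ lies in the next $Z$. This proves the claim.

In stage $n$ we have $\Sigma=Z$, and thus $x\in\mathcal C\cap\Sigma=\emptyset$, a contradiction. So the compact convex subsets of $\mathcal K\cap\mathbb B(c,\rho)$ defined by the individual model inequalities have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. ∎

For a finite set $\mathcal T\subset\mathcal K$, let

$$G(\mathcal T):=\{x\in\mathcal K\mid f(z)^T(x-z)\le0\ \text{ for all } z\in\mathcal T\}.$$

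This closed convex set contains every Minty point.

**Proposition 3.2** *Let $\Omega$ be a ball containing $\mathbb B(c,n+2)$. Suppose that $f\in C^{p_n-1,1}$ and*

$$36^{np_n}M_{p_n}(\Omega)\,\eta\le1. \tag{3.3}$$

*Let $(\hat x,\mathcal T)$ be the output of Procedure 3.1. If $x'\in G(\mathcal T)$ and $\|x'-c\|\le1$, then*

$$r(\hat x,f(\hat x))\le\eta\qquad\text{and}\qquad\|\hat x-c\|\le2\|x'-c\|.$$

**Proof.** Write $p=p_n$ and $M=M_p(\Omega)$. Each box $X$ has diameter at most $\sqrt n/2$, so it lies in $\Omega$ if it meets $\mathbb B(c,2)$. Since $\delta_i^{p_i}=\eta^6$, Lemma 2.3 and (3.3) give

$$3\|f(z)-q(z)\|\le3n2^p6^{np}M\eta^6\le\eta^5\qquad(z\in X\cap\mathbb B(c,2)). \tag{3.4}$$

We first show that every point $x$ recorded in Step 3 has $r(x,f(x))\le\eta$. Let $\varphi$ be as in Lemma 2.2(a). We may assume $\|\varphi\|>\delta_0$. The point $z:=x-\delta_0\varphi/\|\varphi\|$ lies between $x$ and $P_{\mathcal K}(x-f(x))$, hence in $\mathcal K$. It lies in $X\cap\mathbb B(c,2)$ because $x\in\Sigma\cap\mathbb B(c,1)$ and $\delta_0\le\delta_i$. By Lemma 2.2(a), (3.2) and (3.4),

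$$\delta_0(\|\varphi\|-M\delta_0)\le f(z)^T(x-z)\le2\eta^5.$$

Thus $\|\varphi\|\le M\eta^3+2\eta^2\le3\eta^2\le\eta$.

If the procedure returns in Step 3, both assertions follow. Suppose it returns in Step 6. For $z\in\mathcal T$ we have $f(z)^T(x'-z)\le0$ and $\|x'-z\|\le3$. By (3.4), $x'$ satisfies the selected model inequalities. Therefore $\rho<\|x'-c\|\le1$. So a point has been recorded, and $\|\hat x-c\|=2\rho<2\|x'-c\|$. ∎

## 4 Globally and rapidly convergent algorithm

We now combine Procedure 3.1 with the Newton step of [13]. The center passed to the procedure is the projection of the starting point onto a shrinking outer approximation of the set of Minty points. Such projections are familiar from Haugazeau-type methods [7], and accumulated cuts are used under the Minty condition in [22]. We write $w^{(k)}=(x^{(k)},y^{(k)})$ and $r_k:=r(w^{(k)})$.

**Algorithm 4.1** Choose $\kappa>0$.

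**(Step 0)** Choose $w^{(0)}\in\Re^{2n}$. Set $G:=\mathcal K$ and $k:=0$.

**(Step 1)** Stop if $r_k=0$. Otherwise choose $\mu_k\in(0,\kappa r_k^2]$ and $\varepsilon_k\in[0,\kappa r_k^2]$, and put $J_k:=\nabla H_{\mu_k,\varepsilon_k}(w^{(k)})^T$.

**(Step 2)** If $J_k$ is singular, go to Step 3. Otherwise let $d^{(k)}:=-J_k^{-1}H_{\mu_k,\varepsilon_k}(w^{(k)})$. If

$$\|d^{(k)}\|\le\sqrt{r_k}\quad\text{and}\quad r(w^{(k)}+d^{(k)})\le\min\{1/4,\sqrt{r_k}\}\,r_k, \tag{4.1}$$

set $w^{(k+1)}:=w^{(k)}+d^{(k)}$ and go to Step 4.

**(Step 3)** Put $\eta_k:=\min\{r_k^2,2^{-k-1}\}$ and $L_k:=\log_2(1/\eta_k)$. Let $D$ be the largest of $1,2,4,\dots$ with $D^{2^n}\le L_k$.

> **(Step 3.1)** Set $c:=P_G(x^{(0)})$. Run Procedure 3.1 with input $(c,\eta_k,D)$ to obtain $(\hat x,\mathcal T)$. Set $G:=G\cap G(\mathcal T)$ and $c^+:=P_G(x^{(0)})$.
>
> **(Step 3.2)** If $r(\hat x,f(\hat x))\le\eta_k$ and $\|\hat x-c\|\le2\|c^+-c\|$, accept the call: set $w^{(k+1)}:=(\hat x,f(\hat x))$ and go to Step 4.
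>
> **(Step 3.3)** If $D>1$, halve $D$ and go to Step 3.1. Otherwise set $w^{(k+1)}:=w^{(k)}$.

**(Step 4)** Set $k:=k+1$ and go to Step 1.

Under (1.3), the set $G$ is never empty, so the algorithm is well defined by Proposition 3.1. Let $N_k$ be the total number of evaluations of $f$ and $\nabla f$ in iterations $0,\dots,k$. It includes all rejected trials and the evaluations spent on finding $w^{(k+1)}$.

We can now prove the main theorem.

**Theorem 4.1** *Let $\nabla f$ be locally Lipschitzian, and let the Minty condition (1.3) hold. Suppose that Algorithm 4.1 does not stop at a solution after finitely many iterations. Then the following statements hold, with a constant $\sigma>0$ depending only on $n$.*

(a) *The sequence $\{w^{(k)}\}$ converges to a solution $w^*$ of SOCCP (1.1).*

(b) *If $f\in C^{p-1,1}$ with $p\ge2$, then $r_k\le\exp(-\sigma p^\alpha N_k)$ for all large $k$.*

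(c) *If $f$ satisfies (2.4), then $r_k\le\exp(-\sigma N_k^\omega)$ for all large $k$.*

(d) *If every accumulation point of $\{J_k\}$ is nonsingular, then $w^{(k+1)}=w^{(k)}+d^{(k)}$ for all large $k$, and $\|w^{(k+1)}-w^*\|=O(\|w^{(k)}-w^*\|^2)$.*

**Proof.** (a) Let $x^\circ$ be a Minty point. The sets $G$ decrease and contain $x^\circ$, so all centers lie within distance $\|x^\circ-x^{(0)}\|$ of $x^{(0)}$. If a center $c''$ is computed later than $c'$, the projection inequality gives

$$\|c''-c'\|^2\le\|c''-x^{(0)}\|^2-\|c'-x^{(0)}\|^2.$$

Hence the centers, if there are infinitely many, form a Cauchy sequence. In any case, every call made in a sufficiently late iteration has $\|c^+-c\|\le1$.

Put $\Omega:=\mathbb B(x^{(0)},\|x^\circ-x^{(0)}\|+n+2)$. Proposition 3.2 with $x'=c^+$ shows that

$$\text{for large } k,\ \text{every call for which } f\in C^{p_n-1,1} \text{ and (3.3) holds is accepted.} \tag{4.2}$$

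For $D=1$ we have $p_n=2$, and (3.3) holds for large $k$ because $\eta_k\to0$. So in every late iteration either (4.1) holds or a call is accepted. Therefore $r_{k+1}\le\max\{r_k/4,2^{-k-1}\}$ for large $k$, whence $r_k\to0$. The two acceptance tests now give

$$r_{k+1}\le r_k^{3/2}\qquad\text{for all large } k. \tag{4.3}$$

In particular $\sum_k\sqrt{r_k}<\infty$, so the accepted Newton steps have finite total length. If Step 3 is executed finitely often, $\{w^{(k)}\}$ therefore converges.

Otherwise the centers converge to some $c^*$. By Step 3.2, $x^{(k+1)}\to c^*$ along the iterations that execute Step 3. The total length of the Newton steps after iteration $k$ tends to zero, so $x^{(k)}\to c^*$ along the whole sequence. Also $\|y^{(k)}-f(x^{(k)})\|\le r_k\to0$. In both cases $\{w^{(k)}\}$ converges, and its limit is a zero of $r$.

(b) By (4.3), for large $k$ we have

$$L_k=2\log_2(1/r_k),\qquad L_{k+1}\ge\tfrac32L_k. \tag{4.4}$$

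Apart from the procedure itself, Steps 3.1 and 3.2 use at most $n+2$ evaluations. Suppose that the call with parameter $D$ would be accepted if reached. By Proposition 3.1, iteration $k$ then uses at most

$$3+\sum_{D'}\big(14n^32^nL_k/D'+n+2\big)\le C_1L_k/D \tag{4.5}$$

evaluations. Here $D'$ ranges over the powers of two with $D\le D'\le L_k^{1/2^n}$, and $C_1$ depends only on $n$.

Let $D$ be the largest power of two with $2D^{2^{n-1}}\le p$. Then $D\ge p^\alpha/4$. For this fixed $D$, conditions (3.1) and (3.3) hold for large $k$, so (4.5) applies by (4.2). By (4.4), the sum of the late $L_i$ with $i\le k$ is at most $3L_k$. Hence, for large $k$,

$$N_k\le4C_1L_k/D\le32C_1p^{-\alpha}\log_2(1/r_k).$$

This proves (b).

(c) Let $D$ be the first value tried in Step 3. Then $D>L_k^{1/2^n}/2$ and $p_n\le2\sqrt{L_k}$. By (2.4), we have $\log_2(36^{np_n}M_{p_n}(\Omega))=o(L_k)$, so (3.3) holds for large $k$. By (4.2) and (4.5), iteration $k$ then costs at most $2C_1L_k^{1/\omega}$.

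Since $1/\omega=1-2^{-n}\ge1/2$, these bounds grow by a factor of at least $\sqrt{3/2}$ per iteration. Thus $N_k\le12C_1L_k^{1/\omega}$ for large $k$. With (4.4), this proves (c).

(d) The matrices $J_k$ are bounded. By assumption, for large $k$ they are nonsingular with uniformly bounded inverses. Put $e_k:=\|w^{(k)}-w^*\|$. Then $r_k=O(e_k)$, and so $\mu_k,\varepsilon_k=O(e_k^2)$.

Let $z=x^{(k)}-y^{(k)}$ and $z^*=x^*-y^*$. Since $x^*=P_{\mathcal K}(z^*)$ and $y^*=f(x^*)$,

$$H_{\mu_k,\varepsilon_k}(w^{(k)})-J_k(w^{(k)}-w^*)=\begin{pmatrix}P_{\mathcal K}(z^*)-P_{\mu_k}(z)+\nabla P_{\mu_k}(z)(z-z^*)\\ f(x^{(k)})-f(x^*)-\nabla f(x^{(k)})^T(x^{(k)}-x^*)+\varepsilon_kx^*\end{pmatrix}.$$

This is $O(e_k^2)$ by Lemma 2.1 and the local Lipschitz continuity of $\nabla f$. Hence

$$\|w^{(k)}+d^{(k)}-w^*\|=O(e_k^2). \tag{4.6}$$

Moreover, $\|H_{\mu_k,\varepsilon_k}(w^{(k)})\|\le r_k+O(\mu_k+\varepsilon_k)$, so $\|d^{(k)}\|=O(r_k)$. By (4.6) we have $e_k\le\|d^{(k)}\|+O(e_k^2)$, and therefore $e_k=O(r_k)$. Using (4.6) once more, $r(w^{(k)}+d^{(k)})=O(r_k^2)$. Thus (4.1) holds for large $k$, and (4.6) is the asserted rate. ∎

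Every solvable monotone problem satisfies (1.3). Parts (a) and (d) therefore give, for Algorithm 4.1, both conclusions of [13, Theorem 4.4] under weaker assumptions. For $f\in C^\infty$, part (b) holds for every $p$, so $r_k^{1/N_k}\to0$.

## 5 Lower bounds

A *deterministic method* chooses points $z^1,z^2,\ldots\in\Re^n$, where $z^{k+1}$ is an arbitrary function of the values of $f$ and $\nabla f$ at $z^1,\dots,z^k$. The $x$-part of an approximate solution is counted as one of these points, and its $y$-part is unrestricted. A method that stops is regarded as repeating its last point.

We use a resisting oracle in the sense of [19]: the mapping is built while the method runs. Fix $a$ with $\mathbb B(a,2)\subset\mathcal K$, and let

$$\Delta_R:=\{z\in\mathbb C^n\mid |z_i-a_i|\le R,\ i=1,\dots,n\}.$$

We need two classical inequalities [8, Chapter 4]. If a polynomial $Q$ of degree at most $d$ satisfies $|Q|\le1$ on $[-1,1]$, then $|Q'|\le d^2$ on $[-1,1]$ (Markov), and $|Q(t)|\le(2|t|+1)^d$ for all $t\in\mathbb C$ (a consequence of Bernstein's inequality).

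### 5.1 Nested boxes

Fix an integer $D\ge2$, and put

$$d_i:=D^{2^{i-1}}\ (i\le n),\qquad T_i:=D^{2^{i-1}-1}\ (i\le n+1),\qquad T:=T_{n+1},\qquad \theta:=\frac1{8n^2d_n^2}.$$

Then $T_{j+1}=d_1\cdots d_j$, $d_i/T_i=D$ and $d_n\le T<d_n^2$.

We construct axis-parallel boxes $Y_k$ with centers $c^k$ and half-widths

$$h_{k,i}:=\theta^{\lfloor k/T_i\rfloor},$$

starting with $c^0=a$. So the $i$th side shrinks once in every $T_i$ steps. Let $Y_k'$ be the concentric box with half-widths $h_{k,i}/(2n)$.

**Lemma 5.1** *For any sequence $\{z^k\}$, there are centers $c^k$ and real polynomials $\Pi_k$, depending only on $z^1,\dots,z^k$, with the following properties.*

(a) *$Y_k\subset Y_{k-1}$ and $Y'_k\subset Y'_{k-1}$ for $k\ge1$.*

(b) *$\Pi_k(z^l)=0$ for $T\lfloor k/T\rfloor<l\le k$.*

(c) *$2^{-n}\le|\Pi_k|\le1$ on $Y_k$, and $\Pi_k$ has degree at most $nd_i$ in the $i$th variable.*

(d) *If $k$ is a positive multiple of $T$, then $[c^k_n-2h_{k,n},\,c_n^k+2h_{k,n}]$ lies in the $n$th side of $Y'_{k-1}$ and contains none of $z_n^{k-T+1},\dots,z_n^k$.*

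**Proof.** Put $\Pi_k:=1$ whenever $T$ divides $k$, including $k=0$.

Let $k$ be a positive multiple of $T$. The $T$ numbers in (d) divide the $n$th side of $Y'_{k-1}$ into at most $d_n^2$ intervals. One of them has length at least $h_{k-1,n}/(nd_n^2)>4h_{k,n}$. Take its midpoint as $c_n^k$, and keep the other coordinates of the center. Since $\theta\le1/(2n)$, all assertions hold.

Otherwise let $j\le n$ be the largest index such that $T_j$ divides $k$. Let $k'$ be the largest multiple of $T_{j+1}$ below $k$. The polynomials in the first $j$ variables, of degree less than $d_i$ in the $i$th, form a space of dimension $T_{j+1}>k-k'$. So a nonzero such polynomial $Q_k$ vanishes at $z^{k'+1},\dots,z^k$. Normalize it so that $\max_{Y'_{k-1}}|Q_k|=1$.

Choose the first $j$ sides of $Y_k$ inside the corresponding sides of $Y'_{k-1}$, in such a way that they contain the coordinates of a maximizer. Leave the other sides as in $Y_{k-1}$. This gives (a). By Markov's inequality, on $Y_k$ we have

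$$1\ge|Q_k|\ge1-\sum_{i\le j}\frac{2nd_i^2}{h_{k-1,i}}\cdot2\theta h_{k-1,i}\ge\frac12.$$

Put $\Pi_k:=Q_k\Pi_{k'}$. Then (b) follows by induction. Passing from $k$ to $k'$ either raises the index $j$ or reaches a multiple of $T$. Hence $\Pi_k$ is a product of at most $n$ polynomials $Q_l$ with $l\le k$, and (c) follows. ∎

Let $A_k:=\operatorname{diag}(h_{k,1}^{-2},\dots,h_{k,n}^{-2})$. For a multiple $s$ of $T$ and $s\le k\le s+T$, define

$$g_{s,k}(z):=A_s(z-c^s)+\sum_{i=s+1}^k4^{n(i-s)}\,\Pi_{i-1}(z)^2A_i(z-c^i).$$

**Lemma 5.2** (a) *For $s<l\le k$, the mappings $g_{s,k}$ and $g_{s,l}$ have the same value and Jacobian at $z^l$.*

(b) *If $x^\circ\in Y_k'$ and $z\in\Re^n\setminus Y_k$, then $g_{s,k}(z)^T(z-x^\circ)\ge\|z-x^\circ\|/(6n)$.*

(c) *On $\Delta_R$, both $|\Pi_k|^2$ and $\|g_{s,k}\|$ are at most $(C_R)^{T}\theta^{-3n^2Dk}$, where $C_R\ge1$ depends only on $n$ and $R$.*

**Proof.** (a) By Lemma 5.1(b), the terms with $i>l$ vanish to second order at $z^l$.

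(b) For $s\le i\le k$, let $u=A_i^{1/2}(z-c^i)$ and $u^\circ=A_i^{1/2}(x^\circ-c^i)$. Since $x^\circ\in Y_i'$, we have $\|u^\circ\|\le1/2$. Thus

$$\tau_i:=(z-c^i)^TA_i(z-x^\circ)=u^T(u-u^\circ)\ge\|u\|(\|u\|-\tfrac12)\ge-\tfrac1{16}.$$

If $z\notin Y_i$, then $\|u\|>1$ and $\|z-x^\circ\|\le\|u-u^\circ\|\le\frac32\|u\|$. In that case $\tau_i\ge\max\{1/2,\|z-x^\circ\|/3\}$.

Let $l\ge s$ be the least index with $z\notin Y_l$. All terms with $i\ge l$ contribute nonnegatively, and if $l=s$ the first term already gives the claim.

Let $l>s$ and $\Lambda:=4^{n(l-1-s)}\ge1$. Since $z\in Y_{l-1}$, Lemma 5.1(c) shows that term $l$ contributes at least $\Lambda/2$, and that the earlier terms together contribute at least $-\Lambda/8$. The total is at least $3/8$. This suffices, because $z,x^\circ\in Y_0$ implies $\|z-x^\circ\|\le2\sqrt n$.

(c) Apply Bernstein's inequality in each variable on the box $Y_l$, $l\le k$. Since $d_i/T_i=D$, on $\Delta_R$ we get

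$$|\Pi_l|\le\prod_i\Big(\frac{2R+3}{h_{l,i}}\Big)^{nd_i}\le(2R+3)^{n^2T}\theta^{-n^2Dk}.$$

Furthermore, $\|A_l(z-c^l)\|\le\sqrt n(R+1)\theta^{-2k}$ on $\Delta_R$, and the weights $4^{n(i-s)}$, $s\le i\le k$, sum to at most $2\cdot4^{nT}$. As $2\le n^2D$, the assertion follows. ∎

### 5.2 Finite smoothness

The next theorem shows that Theorem 4.1(b) is sharp up to a factor $O(\log p)$ in the exponent.

**Theorem 5.1** *There is $C>0$, depending only on $n$, with the following property. For every integer $p\ge2$ and every deterministic method, there are $f\in C^p$ satisfying (1.3) and $c_0>0$ such that*

$$r(z^k,y)\ge c_0\exp(-Ck\,p^\alpha\log p)\qquad\text{for all } k\ge1 \text{ and } y\in\Re^n.$$

**Proof.** Take $D:=\lceil p^\alpha\rceil\ge2$, so that $p\le d_n$. Fix a $C^\infty$ function $\chi:\Re\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put $\chi_0:=1$ and

$$\chi_e(z):=\chi\big((z_n-c_n^{eT})/h_{eT,n}\big)\ \ (e\ge1),\qquad \beta_e:=\theta^{5n^2D(e+1)T}\ \ (e\ge0).$$

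By Lemma 5.1(a) and (d), $\chi_e=1$ on the support of $\chi_{e+1}$. Hence $\chi_e-\chi_{e+1}\ge0$. Define

$$f:=\sum_{e\ge0}f_e,\qquad f_e:=\beta_e(\chi_e-\chi_{e+1})\,g_{eT,(e+1)T}. \tag{5.1}$$

First we verify smoothness, for any sequence $\{z^k\}$. We have $h_{k,n}^{-p}\le\theta^{-Dk}$. By Lemma 5.2(c), Cauchy's estimates and the product rule, the $C^p$ norm of $f_e$ on any fixed ball is at most $C'\beta_e\theta^{-4n^2D(e+1)T}$, with $C'$ independent of $e$. These bounds are summable, so $f\in C^p$.

Next we generate the sequence. When the method presents $z^k$ with $eT<k\le(e+1)T$, we construct $c^k$ and $\Pi_k$. We answer with the value and Jacobian at $z^k$ of

$$f_0+\cdots+f_{e-1}+\beta_e\chi_e\,g_{eT,k}.$$

This mapping depends only on $z^1,\dots,z^k$. By Lemma 5.1(d), all $\chi_{e'}$ with $e'>e$ vanish on a common neighborhood of $z^k$. Together with Lemma 5.2(a), this shows that the answers are $f(z^k)$ and $\nabla f(z^k)$. Hence the method, applied to (5.1), generates exactly these points.

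Let $x^\circ$ be the common point of the boxes $Y_k'$. Then $\|x^\circ-a\|\le1/2$, so $\mathbb B(x^\circ,1)\subset\mathcal K$. If $\chi_e(z)>\chi_{e+1}(z)$, then $z\notin Y_{(e+1)T}$. Lemma 5.2(b) therefore gives

$$f(z)^T(z-x^\circ)\ge\frac{\|z-x^\circ\|}{6n}\sum_e\beta_e\big(\chi_e(z)-\chi_{e+1}(z)\big)\ge0\qquad(z\in\Re^n).$$

So $x^\circ$ is a Minty point.

Finally, let $eT<k\le(e+1)T$. Then $\chi_{e+1}(z^k)=0$, so $z^k\ne x^\circ$, and the last sum is at least $\beta_e$ at $z=z^k$. By Lemma 2.2(b),

$$r(z^k,y)\ge\frac{\beta_e}{12n}\ge\frac{\theta^{5n^2D(k+T)}}{12n}.$$

Since $D\le2p^\alpha$ and $\log(1/\theta)=O(\log p)$, the theorem follows. ∎

### 5.3 Analytic mappings

Let $\mathcal A$ be the class of real analytic $f:\Re^n\to\Re^n$ that have a Minty point in $\mathbb B(a,1)$ and extend holomorphically to a neighborhood of $\Delta_{n+3}$, with $\|f\|\le1$ on $\Delta_{n+3}$. Define the best guaranteed residual after $N$ points by

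$$\mathcal E(N):=\inf_{\text{deterministic methods}}\ \sup_{f\in\mathcal A}\ \inf_y\ r(z^N,y).$$

**Theorem 5.2** *There are $\sigma',C>0$, depending only on $n$, such that for all sufficiently large $N$,*

$$\exp(-CN^\omega\log N)\le\mathcal E(N)\le\exp(-\sigma'N^\omega).$$

**Proof.** For the upper bound, run Procedure 3.1 once with

$$c=a,\qquad L=\Big(\frac{N-1}{28n^32^n}\Big)^\omega,\qquad \eta=2^{-L},\qquad D=\lfloor L^{1/2^n}\rfloor.$$

By Proposition 3.1, this takes at most $N-1$ evaluations. For $\Omega=\mathbb B(a,n+2)$, Cauchy's estimates give $M_p(\Omega)\le p!$ for every $f\in\mathcal A$. Since $p_n\le2\sqrt L$, condition (3.3) holds once $N$ exceeds a bound depending only on $n$. Proposition 3.2, with a Minty point as $x'$, gives $r(\hat x,f(\hat x))\le2^{-L}$. Take $z^N=\hat x$.

For the lower bound, let $D$ be the least integer with $T=D^{2^n-1}>N$. Then $2\le D\le2N^{1/(2^n-1)}$. Hence $T=O(N)$, $DN\le2N^\omega$ and $\log(1/\theta)=O(\log N)$. For points $z^1,\dots,z^N$, put

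$$g:=g_{0,N},\qquad x^\circ:=c^N,\qquad \psi:=\Pi_N^2/\Pi_N(x^\circ)^2.$$

By Lemmas 5.1(c) and 5.2(c), there is a number $\Gamma=\exp(O(N^\omega\log N))$, independent of the points, such that $\|g\|\le\Gamma$ and $|\psi|\le\Gamma$ on $\Delta_{n+3}$. We may assume $\Gamma\ge2\sqrt n\,4^n$.

Answer the $k$th query with the value and Jacobian of $\Gamma^{-7}g_{0,k}$ at $z^k$. After $N$ queries, define the polynomial mapping

$$f(z):=\Gamma^{-7}\big[(1-\psi(z))^2g(z)+\Gamma^4\psi(z)(z-x^\circ)\big].$$

Both $\psi$ and $\nabla\psi$ vanish at $z^1,\dots,z^N$. By Lemma 5.2(a), $f$ is consistent with all answers. On $\Delta_{n+3}$ we have

$$\|f\|\le\Gamma^{-7}\big[4\Gamma^3+\sqrt n(n+4)\Gamma^5\big]\le1.$$

We check that $x^\circ$ is a Minty point. For real $z\notin Y_N$, Lemma 5.2(b) and $\psi\ge0$ give $f(z)^T(z-x^\circ)\ge0$. For $z\in Y_N$ we have $\psi(z)\ge4^{-n}$. Also $|1-\psi(z)|\le\Gamma\|z-x^\circ\|$, by Cauchy's estimate and $\psi(x^\circ)=1$. Therefore

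$$\Gamma^7f(z)^T(z-x^\circ)\ge\big(4^{-n}\Gamma^4-2\sqrt n\,\Gamma^3\big)\|z-x^\circ\|^2\ge0.$$

Since $\|x^\circ-a\|\le1/2$, we conclude that $f\in\mathcal A$ and $\mathbb B(x^\circ,1)\subset\mathcal K$.

Finally, $\Pi_N(z^N)=0$ implies $z^N\notin Y_N$ and $f(z^N)=\Gamma^{-7}g(z^N)$. Lemmas 5.2(b) and 2.2(b) give $r(z^N,y)\ge\Gamma^{-7}/(12n)$ for all $y$. ∎

## 6 Concluding Remarks

Theorem 4.1(b) and (c) bound the residual. If an error bound $\operatorname{dist}(w,\mathcal S)\le C\,r(w)^s$ holds near $w^*$ for the solution set $\mathcal S$ and some $s>0$, the same bounds hold for the distance to $\mathcal S$, up to the factor $C$ and with $\sigma$ replaced by $s\sigma$. The exponent $s$ may be arbitrarily small and need not be known.

Theorem 5.1 provides a single mapping on which a given method is slow for all $k$. In Theorem 5.2 the mapping depends on $N$. That theorem shows that $\omega$ is the optimal exponent uniformly over $\mathcal A$, but it does not exclude faster asymptotic convergence for an individual analytic mapping.

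The constants deteriorate exponentially with $n$, and we have not bounded the arithmetic cost of the semialgebraic subproblems. We therefore make no claim of practical efficiency for Procedure 3.1. Under the assumption of Theorem 4.1(d), it is called only finitely often.

Two questions remain. One is whether the logarithmic factors in Theorems 5.1 and 5.2 can be removed. The other is whether monotonicity permits exponents larger than $\alpha$ and $\omega$.
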